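# Global Convergence of Alternating Least Squares for Long Tensor Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that alternating least squares (ALS), started from Gaussian cores and run at the true rank, computes the tensor ring (TR) decomposition of tensors with sufficiently many modes. The result covers every ring of rank $R$ and mode size $I\ge R^2$ whose core unfoldings have condition number at most $\kappa$, provided the number of modes $N$ exceeds a polynomial in $R$, $\kappa$ and $\log I$. It also covers Gaussian rings with any $I\ge2$, provided $N\ge N_0(R,I)$. With probability at least $1-e^{-cN}$, the relative error after $t$ sweeps is at most $e^{-cNt}$, where $c>0$ does not depend on $N$. The previous global guarantee for TR-ALS required fitting a ring of rank $R^{N-1}$. Our analysis tolerates exponentially small noise and solver errors. For long, well-conditioned rings it gives an end-to-end guarantee for leverage score sampled ALS started in the span of the fibers, with a sample size that is exponential in $N$ but independent of $I$.

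## 1 Introduction

The tensor train (TT) and tensor ring (TR) formats store an $N$-way tensor in a number of parameters that is linear in $N$ (Oseledets, 2011; Zhao et al., 2016). A train can be computed by a sequence of SVDs. Closing the train into a ring can lower the ranks, but makes the computation harder. The set of rings of given ranks need not be closed (Landsberg et al., 2012), and SVD-based rounding can miss the minimal ranks (Batselier, 2018). The standard approach is alternating least squares (ALS) from random cores.

Malik and Becker (2021) accelerated TR-ALS by sampling each least squares problem, and proved that each sampled solve is nearly optimal. Their experiments show more than this: from a Gaussian start, and at the true rank, both exact and sampled ALS find a planted ring. A guarantee for one solve cannot explain that behavior, since it does not say where the iteration ends. The only global guarantee for TR-ALS that we know of is due to Chen et al. (2020). It fits a ring of rank $R^{N-1}$ to a target of rank $R$, which gives up the compression that the format is meant to provide.

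We show that rank $R$ suffices when the ring is long. A single sweep already reduces the error to an exponentially small level. Our contributions are as follows:

- We prove global convergence of unmodified TR-ALS at the true rank for all rings with well-conditioned core unfoldings, when $N$ exceeds a polynomial in the rank, the condition number and $\log I$.
- We prove the same for Gaussian rings of any fixed rank and mode size $I\ge 2$, when $N$ is large enough.
- Under exponentially small noise, we bound the final error by $1+e^{-cN}$ times the noise. This is a relative-error bound for the whole decomposition.
- For long, well-conditioned rings, we deduce that the sampled method of Malik and Becker converges globally from a Gaussian start in the span of the fibers, with a sample size independent of $I$.

All statements are in exact arithmetic. They do not cover short rings, such as those with $N=3$.

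## 2 Related Work

Chen et al. (2020) prove that, under full-rank conditions, TR-ALS with rank $R^{N-1}$ almost surely recovers a rank-$R$ target in one sweep. Their result does not need a long ring. They also construct a target with a spurious local minimum at exponentially large rank. For trains, one sweep suffices at the true rank, and local convergence is well understood (Rohwedder and Uschmajew, 2013).

The guarantee of Malik and Becker (2021) for a single solve has been strengthened or adapted by Malik (2022), Malik et al. (2022) and Yu and Li (2022). Our theorem accepts any solver with such a relative-error guarantee, if its tolerance is small enough. Khoo et al. (2017) use structured samples and a special initialization. H. Chen et al. (2025) give an algebraic method for exact recovery when $I\ge R^2$. Our subject is the behavior of ALS itself.

Long products of transfer operators tend to have low numerical rank. Pippan et al. (2010) and Jeannin et al. (2026) use this to reduce the cost of updates for periodic matrix product states. We use it to prove convergence. Lemma 14 below is a quantitative form of a standard mixing property of such states (Fannes et al., 1992). Lemma 13 adapts the argument of Furstenberg (1963) for random matrix products. Related singular value gaps for noisy products were obtained by Atnip et al. (2023) and Bednarski et al. (2025).

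## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and for the induced norm of a linear map on matrices. The norm of a list of cores is the largest of their norms. The identity matrix is $\mathrm{Id}$, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The rank-one map $H\mapsto\langle V,H\rangle U$ is written $|U\rangle\langle V|$. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 Tensor Ring Decomposition

A *core* $G_n$ consists of $I$ slices $G_n(i)\in\mathbb R^{R\times R}$, where $R\ge2$. Its *unfolding* $\mathbf G_n\in\mathbb R^{I\times R^2}$ has the vectorized slices as rows. The *condition number* of the core is $\sigma_1(\mathbf G_n)/\sigma_{R^2}(\mathbf G_n)$. The cores define the tensor
$$\operatorname{TR}(G)(i_1,\dots,i_N)=\operatorname{tr}\big(G_1(i_1)\cdots G_N(i_N)\big).$$
Site indices are taken modulo $N$. Replacing $G_n,G_{n+1}$ by $G_nh,\ h^{-1}G_{n+1}$ leaves the tensor unchanged. This is a *gauge transformation*.

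TR-ALS fits cores $A_1,\dots,A_N$ to a data tensor $\mathcal X$, starting from given $A_2,\dots,A_N$. In one *sweep*, for $n=1,\dots,N$, it replaces $A_n$ by a minimizer of $\|\operatorname{TR}(A)-\mathcal X\|$ over that core. An update is *$\varepsilon$-accurate* if its residual is at most $1+\varepsilon$ times the minimum.

TR-ALS-Sampled solves each problem on $J$ sampled rows. The rows are drawn from the product of the leverage score distributions of the other core unfoldings.

**Lemma 1** (Malik and Becker, 2021, Theorem 7). *Let $\varepsilon,p\in(0,1)$, and suppose the design matrix is nonzero. If*
$$J>R^{2N}\max\big(32\ln(4R^2/p),\ 4/(\varepsilon p)\big),$$
*then an update of TR-ALS-Sampled is $\varepsilon$-accurate with probability at least $1-p$.*

### 3.2 Transfer Operators

An *arc* $S$ is a set of cyclically consecutive sites, and $a{:}b$ is the arc from $a$ to $b$. For a string $x$ of indices on $S$, let $G_S(x)$ be the ordered product of the corresponding slices. We regard $G_S$ as a core with $I^{|S|}$ slices. For two lists of cores, define
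$$T_S^{AG}(H)=\sum_xA_S(x)\,H\,G_S(x)^\top,\qquad T_S=T_S^{GG}.$$
Concatenating arcs composes these operators, and the empty arc gives the identity.

For an operator $M$, define $\widehat M$ by extending the rule $\widehat{|U\rangle\langle V|}(H)=VHU^\top$ linearly. This permutes the entries of $M$, so $\|\widehat M\|\le R\|M\|$. If $\mathcal X=\operatorname{TR}(G)+\mathcal E$, the normal equations for a new core $Z$ at site $n$ are
$$\widehat{T_S^{AA}}\big(Z(i)\big)=\widehat{T_S^{AG}}\big(G_n(i)\big)+\sum_x\mathcal E(i,x)A_S(x)^\top,\qquad S=n{+}1{:}n{-}1.\tag{1}$$

## 4 Global Convergence at the True Rank

We allow the initial cores to be drawn inside prescribed subspaces. The standard initialization is the case where each subspace is all of $\mathbb R^I$.

**Definition 2.** Let $\mathcal X=\mathcal X^\star+\mathcal E$ with $\mathcal X^\star=\operatorname{TR}(G)$. The initial core $A_k$ has unfolding $\mathbf Q_k\mathbf\Omega_k$. Here $\mathbf Q_k\in\mathbb R^{I\times D}$ is fixed and has orthonormal columns, and the $\mathbf\Omega_k\in\mathbb R^{D\times R^2}$ have independent standard normal entries. We consider two models.

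- In the *conditioned model*, the cores $G_k$ are fixed, $D\ge R^2$, and $\sigma_{R^2}(\mathbf Q_k^\top\mathbf G_k)\ge\sigma_1(\mathbf G_k)/\kappa>0$ for all $k$. We set $\Gamma=R\kappa\log(8D)$.
- In the *Gaussian model*, $I\ge2$ and the entries of the $G_k$ are standard normal, independent of each other and of the start. We set $\mathbf Q_k=\mathrm{Id}$, $D=I$ and $\kappa=1$. Here $\Gamma$ is a sufficiently large number depending only on $R$ and $I$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In either model, let $N\ge\Gamma^C$ and $c=\Gamma^{-C}$. With probability at least $1-e^{-cN}$, the following holds for all $\mathcal E$ and $\varepsilon$ with*
$$\|\mathcal E\|\le(R\kappa D)^{-CN}\|\mathcal X^\star\|,\qquad 0\le\varepsilon\le(R\kappa D)^{-CN}.$$
*As long as the updates of rank-$R$ TR-ALS are $\varepsilon$-accurate, every design matrix has full column rank, and the tensor $\mathcal Y_t$ after $t\ge1$ sweeps satisfies*
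$$\|\mathcal Y_t-\mathcal X\|\le(1+e^{-cN})\|\mathcal E\|+e^{-cNt}\|\mathcal X^\star\|.\tag{2}$$

Taking $\mathbf Q_k=\mathrm{Id}$, $\mathcal E=0$ and $\varepsilon=0$ gives a statement about the standard algorithm.

**Corollary 4.** *Let $\mathcal X=\operatorname{TR}(G)$ have rank $R$. Suppose one of the following holds:*

1. *$I\ge R^2$, every core has condition number at most $\kappa$, and $N\ge(R\kappa\log I)^C$;*
2. *the cores are independent standard Gaussian, $I\ge2$, and $N\ge N_0(R,I)$.*

*Run rank-$R$ TR-ALS from standard Gaussian cores. With probability at least $1-e^{-cN}$, the relative error after $t$ sweeps is at most $e^{-cNt}$ for all $t\ge1$. In the first case $c=(R\kappa\log I)^{-C}$, and in the second $c=c(R,I)>0$.*

The proofs are in Section A of the supplement. The mechanism is as follows. Suppose both transfer operators in (1) had rank one, say $|U\rangle\langle V|$ and $|P\rangle\langle L|$, with invertible factors. Without noise, the update would be
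$$Z(i)=L^{-1}V\,G_n(i)\,U^\top P^{-\top}.$$
This is the true core up to a matrix on each side. The overlap of a random start with the target is exponentially small, but its size affects only the scale of $Z$. What matters is the ratio of the two leading singular values of the transfer operator, and this ratio decays exponentially along the ring.

The main work is to show that the side matrices match up, that errors do not multiply over the $N$ updates, and that the factors stay well conditioned. The last point is delicate when the sweep returns to the cores that determined its first step.

### 4.1 Sampled Updates

**Corollary 5.** *Consider the conditioned model with $D=R^2$, $N\ge(R\kappa)^C$ and $\|\mathcal E\|\le(R\kappa)^{-CN}\|\mathcal X^\star\|$. Run TR-ALS-Sampled for $t$ sweeps with $J\ge t(R\kappa)^{CN}$. Then (2) holds with $c=(R\kappa)^{-C}$, with probability at least $1-2e^{-cN}$.*

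**Remark 6** (Finding the subspaces). Suppose $\mathcal E=0$ and the cores have condition number at most $\kappa$. Then $\mathbf Q_n$ can be any orthonormal basis for the span of the mode-$n$ fibers. Given one nonzero entry of $\mathcal X$, this span can be read from $I^3$ entries by varying the indices $n-1$, $n$ and $n+1$. Indeed, the resulting fibers are
$$i\mapsto\operatorname{tr}\big(G_n(i)G_{n+1}(j)HG_{n-1}(k)\big)$$
for some $H\ne0$, and the matrices $G_{n+1}(j)HG_{n-1}(k)$ span $\mathbb R^{R\times R}$.

### 4.2 Complexity Analysis

Table 1 compares the guarantees. Given the subspaces, the run in Corollary 5 reads at most $tNJI=t^2I(R\kappa)^{O(N)}$ entries. For fixed $t$, this is sublinear in $I^N$ once $I$ exceeds a suitable power of $R\kappa$.

Exact ALS is efficient on long rings when $\mathcal X$ is supplied as a train or ring of some larger rank $R'$. By caching products of transfer operators, a sweep costs $O(NIR^2R'^2+NR^3R'^3)$ operations. Under the hypotheses of Corollary 4, ALS therefore rounds such an input to rank $R$ in polynomial time.

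**Table 1.** Guarantees for TR-ALS. See the cited statements for the hypotheses on the target.

| Result | Fitted rank | Ring length | Guarantee |
|---|---|---|---|
| Chen et al. (2020) | $R^{N-1}$ | any | exact after one sweep |
| Malik and Becker (2021) | any | any | one sampled solve |
| Corollary 4 | $R$ | long | error $e^{-cNt}$ |
| Corollary 5 | $R$ | long | bound (2), with sampling |

## 5 Conclusion

On long rings with well-conditioned or Gaussian cores, TR-ALS needs neither overparameterization nor a special initialization. In the well-conditioned case, the guarantee extends to sampled ALS with a subspace start and enough samples. We have not optimized the polynomial threshold on $N$, and it does not reach the short rings in the experiments of Malik and Becker. Explaining convergence on those rings remains open.

---

# Supplementary Material

## A Missing Proofs

We first give deterministic conditions under which ALS converges. We then collect three lemmas on polynomials and matrix products, and use them to verify these conditions for a random start.

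Let $\omega(M)=\sigma_1(M)\sigma_2(M)=\|{\wedge^2}M\|$. This quantity is submultiplicative. If $s=\langle a,Mb\rangle\ne0$, then
$$M=s^{-1}|Mb\rangle\langle M^\top a|+M^\circ,\qquad (M^\circ)^\top a=0,\qquad\|M^\circ\|\le\frac{\omega(M)\|a\|\|b\|}{|s|}.\tag{3}$$
The bound follows from the identity $s\langle x,M^\circ y\rangle=\langle x\wedge a,({\wedge^2}M)(y\wedge b)\rangle$.

### A.1 Deterministic Analysis

Let $N\ge20$, $K\ge2NR$, $\delta\le K^{-C_0}$ and $\eta=\delta^{2/3}$, where $C_0$ is a sufficiently large absolute constant. In this subsection, $x\lesssim y$ means $x\le K^Cy$ with $C$ independent of $C_0$, and $O(y)$ denotes a term of norm $\lesssim y$. A matrix or operator is *tame* if it and its inverse have norm $\lesssim1$.

Cores other than $G$ may be complex. An update then means a solution of (1), and transposes are never conjugated.

**Definition 7.** The cores $G$ are *regular* if there are positive definite matrices $\Lambda_k,\rho_k$ such that:

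- (R1) $T_k^\top\Lambda_{k-1}=\Lambda_k$, $\ T_k\rho_k=\rho_{k-1}$, and $\langle\Lambda_k,\rho_k\rangle=1$.
- (R2) All $G_k$, $\Lambda_k^{\pm1}$, $\rho_k^{\pm1}$ and $T_S$ have norm at most $K$.
- (R3) $\|T_{a:b}-|\rho_{a-1}\rangle\langle\Lambda_b|\|\le\delta$ for every arc with at least $N/5$ sites.

For regular cores, $\|\mathcal X^\star\|^2=\operatorname{tr}T_{1:N}=1+O(\delta)$.

**Definition 8.** The cores $A_2,\dots,A_N$ are a *good start* if there are a symmetric matrix $W_0$ and nonzero scalars $\alpha_n,\beta_n$, with $\alpha_N=\beta_N=1$, such that
$$O_n=T^{AG}_{n+1:N}/\alpha_n,\qquad O_n'=T^{AA}_{n+1:N}/\beta_n,\qquad W_n=T_{1:n}^\top W_0$$
satisfy the following conditions. For $n=N$, the arc $n{+}1{:}N$ is empty.

- (S1) The operators $O_n,O_n'$ have norm at most $K$. So do the matrices $O_n\rho_0$, $O_n'\rho_0$, $W_0,\dots,W_N$ and their inverses. Moreover, $|\langle W_0,\rho_0\rangle|\ge1/K$.
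- (S2) For $n\le N/2$, each of $O_n,O_n'$ is within $\delta$ of an operator of the form $|U\rangle\langle W_0|$.

We set $\chi=\max_n\|A_{n+1:N}\|/|\alpha_n|\ge1$.

Condition (S2) asks for the same $W_0$ in both operators. This can be arranged by a gauge transformation. Given invertible $V$ and invertible symmetric $L$, put
$$g=L^{-1}V,\qquad W_0=V^\top L^{-1}V,\qquad\text{and replace }A_N\text{ by }A_Ng.\tag{4}$$
For $n<N$, this precomposes $T^{AG}_{n+1:N}$ with $H\mapsto gH$, and $T^{AA}_{n+1:N}$ with $H\mapsto gHg^\top$. Since $g^\top V=g^\top Lg=W_0$, it turns both $\langle V|$ and $\langle L|$ into $\langle W_0|$. It does not change the tensors produced by ALS.

**Lemma 9.** *Let $G$ be regular, and let $B,B'$ be within $\zeta\le\delta^{1/2}$ of $G$. Then*
$$T_S^{BB'}=T_S+O(\zeta),\qquad\|B_S\|\lesssim1,\qquad\|\operatorname{TR}(B)-\operatorname{TR}(B')\|\lesssim\|B-B'\|.$$
*If $|S|\ge N/2-1$, then also $\omega(T_S^{BB'})\lesssim(\delta+\zeta)^2$.*

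*Proof.* Each one-site operator changes by at most $3K\zeta$. Expanding over the set of perturbed sites bounds the total change by $\sum_{j\ge1}N^j(3K\zeta)^jK^{j+1}\lesssim\zeta$. The second claim follows from $\|B_S\|^2=\langle\mathrm{Id},T_S^{B\bar B}\mathrm{Id}\rangle$. The third follows by replacing one core at a time. For the last claim, split $S$ into two arcs of at least $N/5$ sites. Each has $\omega\lesssim\delta+\zeta$ by (R3). ∎

The next lemma analyzes one sweep. The cores $\Xi_n$ represent solver errors.

**Lemma 10.** *Let $G$ be regular, let $A$ be a good start, and suppose $\chi\|\mathcal E\|\le\delta$ and $\|\Xi\|\le\delta$. One can successively define cores $B_n$ and invertible matrices $h_n$ as follows. With $B_1,\dots,B_{n-1},A_{n+1},\dots,A_N$ fixed, equation (1) has the unique solution $(B_n-\Xi_n)h_n$, and $h_n$ does not depend on $\Xi_n$. Moreover:*

*(a) The cores $B_1,\dots,B_{N-1},B_Nh_N$ are within $O(\delta)$ of $G$. For fixed $\alpha,\beta$, they are given by rational formulas in $A,W_0,\mathcal E,\Xi$ whose denominators do not vanish.*

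*(b) For real data, adding $\Xi'h_n$ to the solution at site $n$ changes the tensor by $\gtrsim\|\Xi'\|/\chi$, for any core $\Xi'$.*

*Proof.* Put $L_0=V_0=W_0$ and
$$L_k=(T_k^{BB})^\top L_{k-1},\qquad V_k=(T_k^{BG})^\top V_{k-1},\qquad g_k=L_k^{-1}V_k.$$
Write $B_k=g_{k-1}G_k+F_k$. Assume that $\zeta=\max_{k<n}\|F_k\|\le\eta$. We show that $\|F_n\|\lesssim\delta$, with a constant that does not depend on $n$. This closes the induction.

*Step 1: earlier errors only add.* We claim that
$$L_k=W_k+O(\zeta),\qquad V_k=W_k+O(\zeta)\qquad(k<n).\tag{5}$$
Let $\widetilde W_k=V_k^\top L_k^{-1}V_k$, and suppose $L_{k-1},V_{k-1}$ are within $\sqrt\eta$ of $W_{k-1}$. Then $g_{k-1}$ is tame, and so is the symmetric matrix $T_k^\top\widetilde W_{k-1}=W_k+O(\sqrt\eta)$. The identity
$$g_{k-1}^\top L_{k-1}g_{k-1}=g_{k-1}^\top V_{k-1}=\widetilde W_{k-1}$$
shows that both $L_k$ and $V_k$ equal $T_k^\top\widetilde W_{k-1}+O(\zeta)$. Hence $\widetilde W_k=T_k^\top\widetilde W_{k-1}+e_k$ with $\|e_k\|\lesssim\zeta$. By (R2),
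$$\widetilde W_k-W_k=\sum_{j\le k}T_{j+1:k}^\top e_j=O(\zeta).$$
This gives (5) at $k$ and restores the bound $\sqrt\eta$. The constants depend only on that fixed bound, so they do not grow with $k$. In particular, $g_k=\mathrm{Id}+O(\zeta)$ and $B_k=G_k+O(\zeta)$ for $k<n$.

*Step 2: both operators in (1) are nearly rank one.* Let $M=T^{BG}_{1:n-1}$ and $s_0=\langle W_0,\rho_0\rangle$. Then $M^\top W_0=V_{n-1}$, and Lemma 9 gives $M\rho_{n-1}=\rho_0+O(\zeta)$. Apply (3) with $a=W_0$ and $b=\rho_{n-1}$:
$$O_nM=|U\rangle\langle V_{n-1}|+O_nM^\circ,\qquad U=\frac{O_nM\rho_{n-1}}{\langle W_0,M\rho_{n-1}\rangle}=\frac{O_n\rho_0}{s_0}+O(\zeta).$$
The matrix $U$ is tame by (S1).

If $n\le N/2$, then (S2) and $(M^\circ)^\top W_0=0$ give $O_nM^\circ=O(\delta)$. If $n>N/2$, then Lemma 9 gives $\omega(M)\lesssim\eta^2\le\delta$, and again $O_nM^\circ=O(\delta)$. The same argument yields
$$O_n'T^{BB}_{1:n-1}=|P\rangle\langle L_{n-1}|+O(\delta),\qquad P=O_n'\rho_0/s_0+O(\zeta).$$

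*Step 3: the update.* The noise term in (1) has norm at most $\|\mathcal E\|\|A_{n+1:N}\|\|B_{1:n-1}\|\lesssim|\alpha_n|\delta$. The right side of (1) is therefore $\alpha_n(V_{n-1}G_nU^\top+O(\delta))$. The operator on the left is $\beta_n$ times an $O(\delta)$ perturbation of the tame map $Z\mapsto L_{n-1}ZP^\top$. Thus the solution is unique and equals
$$\big(g_{n-1}G_n+O(\delta)\big)h_n,\qquad h_n=(\alpha_n/\beta_n)\,U^\top P^{-\top}.$$
Adding $\Xi_n$ gives $\|F_n\|\lesssim\delta$, as required.

We may now use $\zeta\lesssim\delta$ throughout. At $n=N$, both $U$ and $P$ equal $\rho_0/s_0+O(\delta)$, so $h_N=\mathrm{Id}+O(\delta)$. This proves (a).

For (b), the operator on the left of (1) is the Gram matrix of the design. The squared change in the tensor is therefore
$$\gtrsim|\beta_n|\,\|\Xi'h_n\|^2\gtrsim\alpha_n^2\|\Xi'\|^2/|\beta_n|.$$
Finally, $|\beta_n|\lesssim\|T^{AA}_{n+1:N}\|\le\|A_{n+1:N}\|^2$ by (S1). ∎

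An actual sweep produces the cores $h_{n-1}^{-1}B_nh_n$, with $h_0=\mathrm{Id}$. They are gauge equivalent to those in (a). Let $r_n$ be the minimal residual at step $n$. By Pythagoras, an $\varepsilon$-accurate update gives a tensor within $\sqrt{3\varepsilon}\,r_n$ of the exact update. Part (b) then gives
$$\|\Xi_n\|\lesssim\chi\sqrt\varepsilon\,r_n.\tag{6}$$

**Lemma 11.** *Let $G$ be regular, let $A$ be a real good start, and suppose $\chi(\|\mathcal E\|+\sqrt\varepsilon)\le\delta^2$. With $\varepsilon$-accurate updates, all design matrices have full column rank, and*
$$\|\mathcal Y_t-\mathcal X\|\le(1+\delta^{1/4})\|\mathcal E\|+\delta^{t/4}\|\mathcal X^\star\|.$$

*Proof.* Since $r_n\le\|\mathcal X\|$, (6) and Lemma 10 show that the first sweep ends within $O(\delta)$ of $G$, up to gauge. This proves the case $t=1$.

Now let $A=G+\Delta$, with $\Delta$ complex and $\|\Delta\|<\eta$. Apply (4) with
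$$V=(T^{AG}_{2:N})^\top\Lambda_1,\qquad L=(T^{AA}_{2:N})^\top\Lambda_1,$$
and take $\alpha_n=\beta_n=1$. Both $V$ and $L$ equal $\Lambda_0+O(\eta)$. Hence (S1) holds with $K^C$ in place of $K$, and $\chi\le\chi_0$ for a fixed $\chi_0\lesssim1$.

For $n\le N/2$, Lemma 9 gives $\omega(T^{AG}_{n+1:N})\lesssim\eta^2$. Use (3) with $a=(T^{AG}_{2:n})^\top\Lambda_1$ and $b=\rho_0$. It shows that, before the replacement (4), this operator is within $O(\eta^2)$ of some $|U\rangle\langle V|$. The same holds for $T^{AA}_{n+1:N}$ and $L$. Since $\eta^2=\delta^{4/3}$, (S2) follows.

By Lemma 10(a), the next sweep ends at $G+\Psi(\Delta,\Xi,\mathcal E)$, where $\Psi$ is holomorphic and $\|\Psi\|\lesssim\delta$ on the domain
$$\|\Delta\|<\eta,\qquad\|\Xi\|<\delta,\qquad\|\mathcal E\|<\delta/\chi_0.$$
At the origin, $g=h_n=\mathrm{Id}$ and $B_n=G_n$, so $\Psi(0,0,0)=0$. The Schwarz lemma, applied along complex lines through the origin, gives
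$$\|\Psi(0,0,\mathcal E)\|\lesssim\|\mathcal E\|,\qquad\|\Psi(\Delta,\Xi,\mathcal E)-\Psi(0,0,\mathcal E)\|\lesssim\delta^{1/3}\|\Delta\|+\|\Xi\|.\tag{7}$$

Let $\nu=\|\mathcal E\|$, and let $d_t=\|\Delta\|$ after sweep $t$. During the next sweep the residual grows by a factor of at most $(1+\varepsilon)^N\le3$. Thus $r_n\lesssim d_t+\nu$, and (6) gives $\|\Xi\|\lesssim\delta^2(d_t+\nu)$. By (7),
$$d_{t+1}\le\delta^{1/4}d_t+K^C\nu.$$
Since $d_1\lesssim\delta$, the iterates remain in the domain, and $d_t\lesssim\delta^{t/4}+\nu$.

The cores $G+\Psi(0,0,\mathcal E)$ result from an exact sweep started at $G$. Exact updates do not increase the residual, so their residual is at most $\nu$. By (7) and Lemma 9,
$$\|\mathcal Y_{t+1}-\mathcal X\|\le\nu+K^C\delta^{1/3}(\delta^{t/4}+\nu).$$
This implies the claim. ∎

### A.2 Polynomials and Matrix Products

We use the following inequality of Carbery and Wright (2001). If $p\ne0$ is a real polynomial of degree at most $k$ and $\xi$ is a standard Gaussian vector, then
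$$\mathbb P\big(|p(\xi)|\le u\|p\|_{L^2}\big)\le Cku^{1/k}\qquad(u>0).$$

**Lemma 12.** *Let $p$ be a polynomial in independent standard Gaussian vectors $\xi_1,\dots,\xi_m$, homogeneous of degree $k\ge1$ in each. For any vectors $x_1,\dots,x_m$ of norm at most one,*
$$\mathbb E\,|p(\xi)|^{-1/(2k)}\le(Ck)^m|p(x)|^{-1/(2k)}.$$

*Proof.* First let $m=1$. Integrating the Carbery–Wright bound gives $\mathbb E|p|^{-1/(2k)}\le Ck\|p\|_{L^2}^{-1/(2k)}$. By homogeneity and rotation, we may assume that $x$ is the first coordinate vector. Gaussian integration by parts shows that the inner product of $p$ with the $k$th Hermite polynomial in that coordinate is $k!\,p(x)$. That polynomial has norm $\sqrt{k!}$, so $\|p\|_{L^2}\ge|p(x)|$. For general $m$, apply this to one vector at a time. ∎

**Lemma 13.** *Let $M_1,\dots,M_m$ be independent random invertible $d\times d$ matrices, with $d\ge2$, and let $0<\tau\le1/2$. Suppose that the laws of $M_k$ and $M_kH$ are within $1/2$ in total variation whenever $\|H-\mathrm{Id}\|_2\le\tau$. Then $\Pi=M_m\cdots M_1$ satisfies*
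$$\mathbb E\sqrt{\sigma_2(\Pi)/\sigma_1(\Pi)}\le d^2e^{-\tau^2m/C}.$$

*Proof.* For a plane $\mathcal V\subset\mathbb R^d$, consider nonnegative functions on $\mathcal V\setminus\{0\}$ with $f(tv)=f(v)/|t|$. Let $\|f\|^2$ be the mean of $f^2$ on the unit circle. Equivalently, $\pi\|f\|^2$ is the area of $\{f\ge1\}$.

Let $j(M,\mathcal V)$ be the factor by which $M$ multiplies areas in $\mathcal V$. For a function $f$ on $M\mathcal V$, define
$$(M^\sharp f)(v)=j(M,\mathcal V)^{1/2}f(Mv).$$
Changing variables shows that $M^\sharp$ is an isometry for the $L^2$ norms on the two circles. Put $\Pi_k=M_m\cdots M_{k+1}$ and
$$f_k^{\mathcal V}(v)=\mathbb E\,\frac{j(\Pi_k,\mathcal V)^{1/2}}{\|\Pi_kv\|},\qquad a_k=\sup_{\mathcal V}\|f_k^{\mathcal V}\|.$$
Then $a_m=1$. We show that $a_{k-1}^2\le a_k^2/(1+\tau^2/C)$.

Fix $\mathcal V$. Let $\varphi(M)=M^\sharp f_k^{M\mathcal V}$ and $f=f_{k-1}^{\mathcal V}=\mathbb E\varphi(M_k)$. The variance $s^2=\mathbb E\|\varphi(M_k)-f\|^2$ is at most $a_k^2-\|f\|^2$.

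Suppose $H$ preserves $\mathcal V$ and $\|H-\mathrm{Id}\|_2\le\tau$. Then $\varphi(MH)=H^\sharp\varphi(M)$. The event $\|\varphi(M_k)-f\|\le3s$ has probability at least $8/9$. The same event for $M_kH$ has probability at least $8/9-1/2>1/9$. The two events intersect, so
$$\|H^\sharp f-f\|\le6s.$$

Divide the lines in $\mathcal V$ into three sectors of angle $\pi/3$. One of them carries at most a third of the mass of $f^2$. A stretch with ratio 3, followed by a quarter turn, maps it onto its complement. Call this map $H_0$, and let it be the identity on $\mathcal V^\perp$. On the chosen sector, $(H_0^\sharp f)^2$ carries at least two thirds of its mass. Hence
$$\|H_0^\sharp f-f\|\ge\big(\sqrt{2/3}-\sqrt{1/3}\big)\|f\|.$$
But $H_0$ is a product of at most $C/\tau$ maps $H$ of the kind above. Thus $\|f\|\le Cs/\tau$, which proves the recursion.

It follows that $\mathbb E[j(\Pi,\mathcal V)^{1/2}/\sigma_1(\Pi)]\le a_0\le e^{-\tau^2m/C}$ for every plane. Finally, $\sigma_1(\Pi)\sigma_2(\Pi)$ is at most the sum of $j(\Pi,\mathcal V)$ over the coordinate planes. ∎

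Call an arc of $\ell$ sites a *block*, where $\ell\le N$. Let $\kappa_S$ be the condition number of the merged core $G_S$.

**Lemma 14.** *Suppose $\kappa_S\le\kappa_*<\infty$ for every block. After multiplying the cores by positive scalars, (R1) holds with $\|\Lambda_k\|=1$, and (R2) holds with $K=(R\kappa_*)^C$. For any disjoint blocks $S_1,\dots,S_m$ in an arc $a{:}b$,*
$$\|T_{a:b}-|\rho_{a-1}\rangle\langle\Lambda_b|\|\le(R\kappa_*)^C\prod_j(1-\kappa_{S_j}^{-2}).$$

*Proof.* Let $\sigma_-,\sigma_+$ be the extreme singular values of the unfolding of a block $S$. For $H\succeq0$,
$$\sigma_-^2\operatorname{tr}(H)\,\mathrm{Id}\preceq T_SH\preceq\sigma_+^2\operatorname{tr}(H)\,\mathrm{Id},\tag{8}$$
and the same holds for $T_S^\top$.

It follows that each $T_k$ and $T_k^\top$ preserves positive definiteness. Also, $T_{1:N}$ and its transpose send nonzero positive semidefinite matrices to positive definite ones. Brouwer's theorem gives positive definite eigenvectors $\rho_0$ and $\Lambda_0$ of these two maps. Their eigenvalues agree because $\langle\Lambda_0,\rho_0\rangle>0$.

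Propagate these matrices around the ring, and rescale to obtain (R1) with $\|\Lambda_k\|=1$. By (8), all $\Lambda_k,\rho_k$ have condition number at most $\kappa_*^2$. This bounds them and their inverses, and it also bounds $\|G_k\|^2=\operatorname{tr}(T_k^\top\mathrm{Id})$.

Let $|H|_k$ be the nuclear norm of $\Lambda_k^{1/2}H\Lambda_k^{1/2}$. Call $\Phi$ *completely positive* if it has the form $H\mapsto\sum_jZ_jHZ_j^\top$. If such a map satisfies $\Phi^\top\Lambda_{a-1}=\theta\Lambda_b$, then $|\Phi H|_{a-1}\le\theta|H|_b$. For rank-one $H$ this is the Cauchy–Schwarz inequality, and the general case follows from the SVD. Thus every $T_S$ is nonexpansive in these norms, which completes (R2).

For a block $S=u{:}v$, put
$$\Phi=T_S-\frac{\sigma_-^2}{\|\Lambda_v\|_2}\,|\mathrm{Id}\rangle\langle\Lambda_v|.$$
This map is completely positive, because both $T_S-\sigma_-^2|\mathrm{Id}\rangle\langle\mathrm{Id}|$ and $|\mathrm{Id}\rangle\langle\mathrm{Id}-\Lambda_v/\|\Lambda_v\|_2|$ are. By (8), $\|\Lambda_v\|_2\le\sigma_+^2\operatorname{tr}\Lambda_{u-1}$. Hence $\Phi^\top\Lambda_{u-1}=\theta\Lambda_v$ with $\theta\le1-\kappa_S^{-2}$.

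On matrices with $\langle\Lambda_v,H\rangle=0$, the maps $\Phi$ and $T_S$ agree. By (R1), this orthogonality is preserved along the ring. Applying the contractions to $H-\langle\Lambda_b,H\rangle\rho_b$ proves the last claim. ∎

### A.3 The Random Start

Let $\bar G_k$ be the core with unfolding $\mathbf Q_k^\top\mathbf G_k$. We identify $A_k$ with the Gaussian core whose unfolding is $\mathbf\Omega_k$. Then $T^{AG}$ is the transfer operator between $A$ and $\bar G$. We add an unused Gaussian core $A_1$, so that $A$ forms a ring. In the conditioned model, we first scale the target so that $\sigma_1(\mathbf G_k)=1$. Put $\Theta=R\kappa D$, and assume $N\ge\Gamma^C$.

Call a nonnegative random variable $Y$ *moderate* if
$$\mathbb P(Y>t)\le(N\Gamma)^Ct^{-1/\Gamma^C}\qquad(1\le t\le e^N).$$
Constants up to $e^{\Gamma^C}$ are moderate. So are sums, products and $\Gamma^C$th powers of moderate variables, and maxima of $N^C$ of them. Below, $Y\ge1$ denotes a moderate variable and $\gamma\in[\Gamma^{-C},1]$ denotes a number. Both may change from line to line. In the Gaussian model, all constants that depend only on $R$ and $I$ are absorbed into $\Gamma$.

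**Lemma 15.** *There is a block length $\ell\le\Gamma$ such that the following hold for all arcs $S$.*

1. *After the rescaling of Lemma 14, $G$ satisfies (R1) and (R2) with $Y$ in place of $K$. The distance in (R3) is at most $Ye^{-\gamma|S|}$.*
2. *Let $M$ be $T_S^{AA}$, $T_S^{\bar G\bar G}$, or the transpose of either. Then $\lambda_{\min}(MH)\ge\lambda_{\min}(H)\|M\|/Y$ for all $H\succ0$.*
3. *Both $T_S^{AA}$ and $T_S^{AG}$ have $\sigma_2/\sigma_1\le Ye^{-\gamma|S|}$.*
4. *Let $|S|\ge2\ell$, and let $H$ be a unit matrix independent of the cores in $S$. For $M=T_S^{AG}$ or its transpose, $\sigma_{\min}(MH)\ge\|M\|/Y$.*
5. *Before rescaling, the products $\prod_{k\in S}\|A_k\|$ and $\prod_{k\in S}\|G_k\|$, and the quantity $\|T_S^{AG}\|^{-1}$, are at most $Y\Theta^{C|S|}$.*

*Proof.* We begin with an observation about blocks.

> ($*$) Every operator of norm at most one equals $T_S^{AG}$ on a block $S$, for some values of the Gaussian cores with norms at most $\Gamma^C$.

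In the conditioned model take $\ell=1$. The entries of $T_k^{AG}$ are those of $\mathbf\Omega_k^\top\mathbf Q_k^\top\mathbf G_k$, and the singular values of $\mathbf Q_k^\top\mathbf G_k$ lie in $[1/\kappa,1]$. This proves ($*$).

In the Gaussian model, let $e_{ab}$ be the matrix units. Gaussian elimination with complete pivoting writes every operator of norm at most one as a product of $\ell(R)$ elementary operators
$$H\mapsto H+t\,e_{ac}He_{bd}^\top,$$
with $|t|$ bounded in terms of $R$. Each of these is a one-site transfer operator that uses two slices. This proves ($*$).

*Parts 1 and 2.* For every block of $A$, $G$ or $\bar G$, the condition number is moderate, and it is at most $\Gamma^C$ with probability at least $1/2$. We check this in each model.

In the conditioned model it is immediate for $G$ and $\bar G$. For $\mathbf\Omega_k$, bound $\sigma_{\max}$ by the Frobenius norm. Bound $\sigma_{\min}^{-2}$ by the sum of the inverse squared distances from each column to the span of the others. These distances have a chi distribution with $D-R^2+1\ge D/R^2$ degrees of freedom. The condition number therefore exceeds $t$ with probability at most $R^Ct^{-1/2}$.

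In the Gaussian model, ($*$) shows that a merged block can have full column rank. Its Gram determinant is then a nonzero polynomial, and Lemma 12 applies.

Disjoint blocks are independent, so Markov's inequality bounds the product in Lemma 14 by $Ye^{-\gamma|S|}$. That lemma now gives Part 1 and the claim for $T^{AA}$ in Part 3. For Part 2, use the normalization of Lemma 14 for the ring in question. There $1\le\|T_S\|\le Y$. Compare $H$ with a multiple of $\rho$ or $\Lambda$, and use (R1).

*Part 3 for $T^{AG}$.* We apply Lemma 13 to blocks. In the conditioned model, $T_k^{AG}$ is a centered Gaussian vector of dimension $R^4$ whose covariance has eigenvalues in $[\kappa^{-2},1]$. Right multiplication by an operator within $\tau$ of the identity changes it by a map within $\kappa\tau$ of the identity, in whitened coordinates. The formula for Gaussian relative entropy and Pinsker's inequality show that $\tau=1/(CR^2\kappa)$ is admissible.

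In the Gaussian model, ($*$) and scaling show that the block operator is a surjective polynomial function of a Gaussian vector. Its Jacobian has full rank almost everywhere, so its law has a density. Linear changes of variables act continuously on $L^1$, so some $\tau=\tau(R,I)>0$ is admissible.

All one-site operators are almost surely invertible. Leftover sites can be absorbed on the left of a block, which does not increase the total variation distance. Lemma 13 and Markov's inequality finish Part 3.

*Part 4.* For a block operator $M_1$ and fixed unit matrices $u,v$, the quantities $\langle u,M_1v\rangle$ and $\det(M_1v)$ are homogeneous polynomials in each Gaussian core. By ($*$) and Lemma 12, their reciprocals are moderate. The norm $\|M_1\|$ is also moderate, so $\sigma_{\min}(M_1v)\ge1/Y$. The same holds for transposes.

Write $M=M_1M_2M_3$, where $M_1$ and $M_3$ correspond to the two end blocks. If $u$ is the top right singular vector of $M_2$, then
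$$\|M_2M_3H\|\ge\|M_2\|\,|\langle u,M_3H\rangle|\ge\|M_2\|/Y.$$
Now apply the bound for $M_1$, which is independent of $M_2M_3H$, and use $\|M\|\le Y\|M_2\|$.

*Part 5.* The bounds on the products follow from second moments. The polynomial $\langle e_{11},T_S^{AG}e_{11}\rangle$ is linear in each Gaussian core. It takes the value $\kappa^{-|S|}$ at suitable cores of norm at most one. Lemma 12 gives the remaining bound. ∎

**Lemma 16.** *With probability at least $1-e^{-N/\Gamma^C}$, the rescaled target is regular, and the initial cores are a good start after the gauge transformation (4). Here $e^{-N}\le\delta\le e^{-N/\Gamma^C}$, $K=\delta^{-1/C_0}$ and $\chi\le\Theta^{CN}$.*

*Proof.* Let $V$ and $L$ be the matrices $(T^{AG}_{2:N})^\top\mathrm{Id}$ and $(T^{AA}_{2:N})^\top\mathrm{Id}$, scaled to unit norm. Their inverses have moderate norm by Parts 2 and 4 of Lemma 15. Define $g$ and $W_0$ by (4).

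Then $W_0$ is positive definite, and $g^{\pm1}$ and $W_0^{\pm1}$ have moderate norm. Comparing $W_0$ with multiples of $\Lambda_0$ gives the same for all $W_n^{\pm1}$. Also $\langle W_0,\rho_0\rangle\ge1/Y$.

Fix $n<N$, and let $S=n{+}1{:}N$ and $m=N-n$. Before replacing $A_N$, put
$$\alpha_n=\|T_S^{AG}\|,\quad\beta_n=\|T_S^{AA}\|,\qquad M=T_S^{AG}/\alpha_n,\quad M'=T_S^{AA}/\beta_n.$$
Let $V'$ and $L'$ be defined like $V$ and $L$, but for the arc $2{:}n$. They are independent of the cores in $S$. Moreover, $V$ and $L$ are positive multiples of $M^\top V'$ and $M'^\top L'$.

For $m\ge2\ell$, Lemma 15 gives $\|M^\top V'\|\ge1/Y$ and $\|M'^\top L'\|\ge1/Y$. Apply (3) with $(a,b)=(V',V)$ and with $(a,b)=(L',L)$. Part 3 of Lemma 15 then gives
$$\big\|M-|MV\rangle\langle V|\big\|+\big\|M'-|M'L\rangle\langle L|\big\|\le Ye^{-\gamma m}.\tag{9}$$
This will imply (S2). The matrix $O_n'\rho_0=M'(g\rho_0g^\top)$ has a moderate inverse by Part 2.

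It remains to show that
$$Z_n=1/\sigma_{\min}\big(M(g\rho_0)\big)$$
is moderate. Part 4 does not apply directly, since $g$ depends on the cores in $S$. We use separate bounds for long and short arcs.

*Long arcs.* Let $m\ge2\ell$. Part 4 gives $\sigma_{\min}(M\,\mathrm{Id})\ge1/Y$. By (9), $\sigma_{\min}(MV)\ge1/Y-Ye^{-\gamma m}$. Next, $\langle V,g\rho_0\rangle=\langle W_0,\rho_0\rangle\ge1/Y$. Applying (9) again gives
$$1/Z_n\ge1/Y-Ye^{-\gamma m}.\tag{10}$$

*Short arcs.* Let $1\le m\le N/2$, so that $V'$ and $L'$ have moderate inverses. Condition on $G$ and on $A_2,\dots,A_n$, and use the cores before rescaling. Define
$$\check L=(T_S^{AA})^\top L',\qquad\check V=(T_S^{AG})^\top V',\qquad p=\det\Big(T_S^{AG}\big(\operatorname{adj}(\check L)\,\check V\rho_0\big)\Big).$$
The polynomial $p$ is homogeneous of degree $2R^2$ in each of $A_{n+1},\dots,A_N$.

Evaluate it at $A_{n+1}=L'^{-1}V'\bar G_{n+1}$ and $A_k=\bar G_k$ for $k>n+1$. At this point,
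$$\check L=\check V=(T_S^{\bar G\bar G})^\top\big(V'^\top L'^{-1}V'\big),\qquad p=\det(\check L)^R\det(L'^{-1}V')\det\big(T_S^{\bar G\bar G}\rho_0\big).$$
We have $\|T_S^{\bar G\bar G}\|\ge\|\bar G_S\|^2/R$. For the random cores we also have $\|\bar G_S\|\ge\|T_S^{AG}\|/\|A_S\|$. Parts 2 and 5 therefore show that $1/|p|\le Ye^{\Gamma^Cm}$ at the chosen point. The product of the norms of the chosen cores obeys a bound of the same form.

By homogeneity, Lemma 12 and Markov's inequality, $1/|p|\le Ye^{\Gamma^Cm}$ also holds at the random cores. By Part 5, the norms of $T_S^{AG}$, $\check L$ and $\check V$ are at most $Ye^{\Gamma^Cm}$. Finally, $g$ is a positive multiple of $\operatorname{adj}(\check L)\check V$, and $\|g\|\ge1$. The inequality $\sigma_{\min}(H)\ge|\det H|/\|H\|^{R-1}$ now gives
$$Z_n\le Ye^{bm},\qquad b=\Gamma^C.\tag{11}$$

*Combining the bounds.* Let $1\le t\le e^N$. If $m<2\ell$ or $m\le(\log t)/(2b)$, then (11) gives $Z_n\le Y\sqrt t$. Otherwise, (10) gives $Z_n\le2Y$ unless $2Y^2>t^{\gamma/(2b)}$. In both cases $\mathbb P(Z_n>t)$ satisfies the required bound. Hence $Z_n$ is moderate.

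After rescaling, $\|G_S\|^2\ge\|T_S\|\ge1$. Therefore
$$\chi\le Y\max_S\frac{\|A_S\|\,\|G_S\|}{\|T_S^{AG}\|}\le Y\Theta^{CN},$$
where we used Part 5 and the invariance of this ratio under rescaling.

Choose one $Y$ and one $\gamma$ that serve in all the bounds above, including (9) after the replacement (4). Put $\delta=e^{-\gamma N/10}$ and $K=\delta^{-1/C_0}$. On the event $Y\le K$, conditions (R1)–(R3), (S1) and (S2) hold. For $N\ge\Gamma^C$ we have $K\ge2NR$, and this event has probability at least $1-e^{-N/\Gamma^C}$. ∎

### A.4 Proofs of the Main Results

*Proof of Theorem 3.* The statement is invariant under scaling $\mathcal X$, so we may use the normalization of Lemma 16. We work on the event of that lemma, which does not depend on $\mathcal E$ or on the updates. There $\chi\le\Theta^{CN}$ and $\delta\ge e^{-N}$. For a large enough constant in the theorem, its hypotheses give
$$\chi(\|\mathcal E\|+\sqrt\varepsilon)\le\delta^2.$$
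Lemma 11 applies, and $\delta^{1/4}\le e^{-cN}$ gives (2). ∎

*Proof of Corollary 5.* With $D=R^2$, both $\Gamma$ and $\Theta$ are at most $(R\kappa)^C$. Take the value of $\varepsilon$ allowed by Theorem 3, and take $p=e^{-N}/(Nt)$. The condition of Lemma 1 then holds for $J\ge t(R\kappa)^{CN}$.

On the event of Theorem 3, the design matrices have full rank up to and including the first inaccurate update. Conditionally on the past, each of those updates is inaccurate with probability at most $p$. A union bound shows that all $Nt$ updates are $\varepsilon$-accurate, except with probability at most $e^{-N}$. Theorem 3 completes the proof. ∎
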